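\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sim}{\mathbb{S}^K}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon_\infty}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Multi}{Multi}

\begin{document}

\title{Testing for Single-Population Ancestry\\ with Reference Panels of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
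\maketitle

\begin{abstract}
In the Admixture Model, an individual has predominant single-population ancestry if one of its $K$ ancestry proportions exceeds a given threshold above one half. Dette, Heinzel, Lange and Pfaffelhuber (2026) proved that a constrained parametric bootstrap test for this property has pointwise asymptotic level $\alpha$ and is consistent. Their theorem requires known allele frequencies and an admixture vector in the interior of the simplex. They left the case of estimated frequencies open.

We construct a test that compares the individual with synthetic alleles drawn from the reference panel. Its type I error is at most $\alpha$ for every number of markers, every panel size, all allele frequencies and every null vector in the closed simplex. We determine the minimax separation rate for fixed $K$, and show that the test attains it as soon as the panel contains one diploid individual per population. A single allele copy per population is not enough for any test. With two individuals per population, the limiting rejection probabilities of the earlier theorem hold uniformly over the simplex, under weaker conditions on the markers.

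If the panel grows, however slowly, then under the earlier conditions the test is asymptotically as powerful as the best test that knows the frequencies. For weakly differentiated populations in the Balding--Nichols model we find the exact power envelope, and the test attains it as well. In contrast, the bootstrap test with plugged-in frequencies can have a type I error tending to one.
\end{abstract}

\section{Introduction}

The Admixture Model explains the genotype of an individual by a vector $q=(q_1,\dots,q_K)$ of ancestry proportions. Each allele copy picks population $k$ with probability $q_k$ and is then drawn from the allele frequencies of that population. The model is the basis of standard software for ancestry inference \citep{pritchard2000,alexander2009}. In forensic applications it is typically used in supervised form, which means that the populations are represented by a reference panel of individuals with documented origin.

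\citet{DHLP} asked how to establish, with a controlled error probability, that $d_\infty=\max_k q_k$ exceeds a threshold $\eps>1/2$. Building on \citet{dette2018}, they calibrate the maximum likelihood estimator of $d_\infty$ by a constrained parametric bootstrap. Their Theorem~1 says that, as the number $M$ of markers grows, the rejection probability tends to $0$, $\alpha$ or $1$ according to whether $d_\infty$ is below, at or above $\eps$. To our knowledge this is the strongest available result for the problem. It concerns a fixed interior vector $q$, and so excludes every individual to whom one of the populations did not contribute. It also treats the allele frequencies as known. In practice these are estimated, and their number grows with $M$. \citet{DHLP} name the development of a theory for this situation as an open problem.

Other work addresses parts of these difficulties. \citet{pfaffelhuber2022} prove a central limit theorem for the effect of a large reference panel on the estimator when $M$ is fixed, and suggest a variance approximation for large $M$. \citet{heinzel2025} derives the non-normal limit of the estimator on the boundary of the simplex for known frequencies. In topic models, \citet{bing2022} restore normality on the boundary by a debiasing step. The $f$-statistics of \citet{patterson2012} estimate inner products of frequency differences without bias from small samples. None of these provides a test of predominance with a finite-sample guarantee. \citet{tvedebrink2018} account for the sampling of the panel by conditioning on pooled allele counts, as in Fisher's exact test. Their null hypothesis is that the individual belongs to one specified population, so it involves no unknown admixture vector.

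We give a test of predominance that has level $\alpha$ in finite samples, with unknown frequencies and without regularity conditions (Theorem~\ref{Th:Main}). It satisfies the three limit statements of \citet{DHLP} uniformly on the closed simplex, already with two reference individuals per population. Its separation rate is minimax for all panel sizes (Theorem~\ref{Th:Rate}). For growing panels its local power at interior points is optimal, including the constant, both under the conditions of \citet{DHLP} and in the Balding--Nichols model with weak differentiation (Theorem~\ref{Th:Envelope}). A change of procedure is needed for this, because the bootstrap test with estimated frequencies can reject a true null hypothesis with probability tending to one (Proposition~\ref{Prop:PlugIn}).

The construction rests on the following observation. For a candidate vector $q$, we draw population labels from $q$ and take for each label a fresh allele from the panel. If $q$ is the true vector, these synthetic alleles are exchangeable with those of the individual, whatever the frequencies are. The conditioning argument of \citet{tvedebrink2018} thereby becomes available for every $q$. Several other ingredients are borrowed. Genotypes resampled from a panel are used for approximate calibration by \citet{paetkau2004}. We remove the nuisance part of $q$ by the method of \citet{berger1994}, combined with an orthogonalized score as in \citet{chaudhuri2011}. Using one part of the panel as an instrument for another adapts the split-sample methods of \citet{angrist1995} and \citet{dufour2001}. The form of our variance, our consistency threshold and our use of a prior on the frequencies have counterparts in regression with many instruments \citep{bekker1994,mikusheva2022,chamberlain2004}.

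Section~\ref{Sec:Model} defines the model. Section~\ref{Sec:Test} describes the test and proves the main theorem. Section~\ref{Sec:Evaluation} contains the lower bounds and the analysis of the plug-in bootstrap, and Section~\ref{Sec:Discussion} discusses limitations.

\section{The Admixture Model with a Reference Panel}\label{Sec:Model}

There are $K\ge2$ populations and $M$ markers, and marker $m$ has $I_m\ge2$ alleles. The frequency of allele $i$ at marker $m$ in population $k$ is $p_{kim}\in[0,1]$. Let $P_m$ be the $I_m\times K$ matrix with columns $p_{k\cdot m}$, and let $P$ be obtained by stacking $P_1,\dots,P_M$. We write $\Sim$ for the closed simplex of probability vectors in $\mathbb{R}^K$. A single allele copy is coded as a unit vector in $\mathbb{R}^{I_m}$.

\begin{definition}[Admixture Model with a reference panel]\label{Def:Model}
Let $q_0\in\Sim$ and $P$ be unknown. We observe the genotype $X=(X_1,\dots,X_M)$ of the individual, where
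\[
X_m\sim\Multi(2,P_mq_0).
\]
For each population $k$ we also observe $n_k\ge1$ diploid reference individuals, with allele copies
\[
Y^{(1)}_{kjm},\,Y^{(2)}_{kjm}\sim\Multi(1,p_{k\cdot m}),\qquad j=1,\dots,n_k,\quad m=1,\dots,M.
\]
All these random vectors are independent. We put $n=\min_kn_k$.
\end{definition}

Phased data are not required, since the two alleles of a genotype can be ordered by a fair coin. Known frequencies are included as the case $n_k=\infty$, with $1/\infty=0$. An average over infinitely many reference individuals then means the true frequency, and any single reference individual that is needed is simulated.

A vector $h\in\mathbb{R}^K$ with $\one^Th=0$ is called a contrast. Fix a $K\times(K-1)$ matrix $G$ whose columns are an orthonormal basis of the contrasts, and put
\[
D_m=P_mG,\qquad D=PG,\qquad a_k=G^Te_k .
\]
Then $\|a_k\|^2=(K-1)/K$, and every contrast satisfies $P_mh=D_mG^Th$ and $h_k=a_k^TG^Th$. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

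Let $\lambda$ and $\bar\lambda$ be the smallest and the largest eigenvalue of $D^TD$. The difficulty of the testing problem will be measured by
\begin{equation}\label{Eq:Rate}
r=\Big(\frac1\lambda+\frac{KM}{n\lambda^2}\Big)^{1/2}\in(0,\infty].
\end{equation}
The first term is present even if the frequencies are known. The second is due to the finite panel.

\section{Testing Single-Population Ancestry}\label{Sec:Test}

Section~\ref{Sec:Hypotheses} states the hypotheses and Section~\ref{Sec:Algorithm} the procedure. Its level and power are derived in Section~\ref{Sec:Theory}.

\subsection{The Hypotheses}\label{Sec:Hypotheses}

Fix $\eps\in(1/2,1)$ and $\alpha\in(0,1)$, and let $d_\infty=\max_kq_{0,k}$. Following \citet{DHLP}, we test
\begin{equation}\label{Eq:Hypotheses}
H_0:d_\infty\le\eps\qquad\text{vs.}\qquad H_1:d_\infty>\eps .
\end{equation}
Here $q_0$ may have vanishing entries, and $P$ is a nuisance parameter. For $q\in\Sim$, let $k(q)$ be the smallest index at which $q$ attains its maximum. We write $\Phi$ for the standard normal distribution function and $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

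\subsection{The Algorithm}\label{Sec:Algorithm}

The test spends a small part $\gamma$ of the level on a confidence region for $q_0$. It then examines each null vector in this region by a conditional test.

\begin{algo}[Synthetic Allele Test]\label{Alg}
Choose $\gamma\in(0,\alpha)$ and, if $n\ge2$, an integer $L$ with $1\le L\le n/2$.
\begin{enumerate}
\item For $c=1,2$, let $P^{(c)}$ be the empirical version of $P$ computed from the $c$-th allele copies of all reference individuals. Let $\Pi$ be the orthogonal projection onto the column space of $P^{(2)}G$. Put
\[
\mathcal C=\Big\{q\in\Sim:\ \|\Pi(X-2P^{(1)}q)\|^2\le\Big(1+\frac2n\Big)\Big(2K+4\log\frac1\gamma\Big)\Big\}
\]
and $\mathcal C_0=\{q\in\mathcal C:\max_kq_k\le\eps\}$. If $\mathcal C_0$ is empty, reject $H_0$ and stop. If it is not empty and $n=1$, retain $H_0$ and stop.

\item Let $\hat P^{(c)}$ be the empirical version of $P$ computed from the $c$-th copies of the individuals $j>L$. Let $\check P$ be the one computed from the second copies of the individuals $j\le L$. Put
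\[
\hat D^{(c)}_m=\hat P^{(c)}_mG,\qquad \hat D_m=\tfrac12\big(\hat D^{(1)}_m+\hat D^{(2)}_m\big),\qquad
W_m(q)=\diag\big(\check P_mq+L^{-1}\one\big)^{-1}.
\]

\item Draw independent uniform variables $U_{jm}$ on $(0,1)$ for $j\le L$ and $m\le M$. With $q_{\le k}=q_1+\dots+q_k$, form the synthetic allele counts
\[
Z_m(q)=\sum_{j=1}^L\sum_{k=1}^K\ind\{q_{\le k-1}<U_{jm}\le q_{\le k}\}\,Y^{(1)}_{kjm}.
\]

\item Calculate
\[
S(q)=\sum_{m=1}^M\hat D_m^TW_m(q)\Big(X_m-\frac2LZ_m(q)\Big),\qquad
\hat A(q)=2\sum_{m=1}^M\big(\hat D^{(1)}_m\big)^TW_m(q)\hat D^{(2)}_m
\]
and $T(q)=a_{k(q)}^T\hat A(q)^{-1}S(q)$. The Moore--Penrose inverse is used if $\hat A(q)$ is singular.

\item Independently for each marker, draw two of the $L+2$ alleles in the pool $X_m+Z_m(q)$ without replacement. Let $X_m^*$ count the drawn alleles and $Z_m^*$ the remaining ones. Define $S^*(q)$ and $T^*(q)$ as in Step~4, with $(X_m^*,Z_m^*)$ in place of $(X_m,Z_m(q))$. Let $\xi(q)$ be the $(1-\alpha+\gamma)$-quantile of $T^*(q)$ under this resampling.

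\item Reject $H_0$ if
\begin{equation}\label{Eq:Decision}
\max_kq_k+T(q)>\eps+\xi(q)\qquad\text{for all }q\in\mathcal C_0.
\end{equation}
\end{enumerate}
\end{algo}

The left side of \eqref{Eq:Decision} is a one-step estimator of $d_\infty$ started at $q$. The three factors in each summand of $S(q)$ and of $\hat A(q)$ are computed from disjoint sets of alleles. This prevents the estimation errors of the frequencies from adding up to a bias over the markers.

\subsection{Theoretical Results}\label{Sec:Theory}

Our finite-sample statements need no assumption beyond Definition~\ref{Def:Model}. In the asymptotic statements $M\to\infty$ with $K$, $\alpha$ and $\eps$ fixed, while $P$, $q_0$, $n_1,\dots,n_K$, $L$ and $\gamma$ may all depend on $M$. For these we use the following conditions.
\begin{itemize}
\item[$(B1)$] There is a fixed $\varepsilon_p>0$ such that $p_{kim}\ge\varepsilon_p$ for all $k,i,m$.
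\item[$(B2)$] $r\to0$.
\item[$(B3)$] $\bar\lambda=O(\lambda)$ and $M/n=O(\lambda+M/\max_kn_k)$.
\end{itemize}

\begin{remark}[Comparison of assumptions]\label{Rem:Assumptions}
\citet{DHLP} impose four conditions. Their $(A1)$ keeps $q_0$ away from the boundary and has no counterpart here. Their $(A2)$ is $(B1)$. Their $(A3)$ and $(A4)$ require the empirical distribution of $P_1,\dots,P_M$ to converge to a limit that identifies $q_0$, and imply that $D^TD/M$ converges to a positive definite matrix. In that case $\lambda\asymp\bar\lambda\asymp M$, so $(B2)$ and $(B3)$ hold with $r\asymp M^{-1/2}$ for arbitrary panel sizes. Our conditions also admit designs that do not converge, and weakly differentiated populations, for which $\lambda=o(M)$. The second part of $(B3)$ always holds if the $n_k$ are of the same order.
\end{remark}

We prepare the main theorem by three lemmas. The first bounds the coverage and the size of the region $\mathcal C$ in finite samples.

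\begin{lemma}\label{Lem:Region}
For all $P$, $q_0$ and $n\ge1$ we have $\Pro(q_0\notin\mathcal C)\le\gamma$. Moreover, let $t\ge\log(1/\gamma)$ and $b=\sqrt{K^2+2t}$. If $br\le1/16$, then
\[
\Pro\big(\|q-q_0\|\le6br\text{ for all }q\in\mathcal C\big)\ge1-4e^{-t}.
\]
\end{lemma}

\begin{proof}
Say that a random vector $\zeta$ has variance proxy $\nu$ if $\E e^{\langle h,\zeta\rangle}\le e^{\nu\|h\|^2/2}$ for all $h$. Let $\Pi'$ be a deterministic orthogonal projection of rank at most $d$, and let $g$ be an independent standard normal vector. Gaussian linearization, as in \citet{hsu2012}, gives
\[
\E\exp\frac{\|\Pi'\zeta\|^2}{4\nu}=\E\exp\frac{\langle\Pi'g,\zeta\rangle}{\sqrt{2\nu}}\le\E\exp\frac{\|\Pi'g\|^2}4\le2^{d/2}.
\]
By Markov's inequality,
\begin{equation}\label{Eq:SubGauss}
\Pro\big(\|\Pi'\zeta\|^2>\nu(2d+4t)\big)\le e^{-t}.
\end{equation}

For a single allele copy $Y$, the variable $\langle h,Y\rangle$ lies in an interval of length at most $\sqrt2\|h\|$. By Hoeffding's lemma, $Y-\E Y$ has variance proxy $1/2$. Therefore $X-2P^{(1)}q_0$ has variance proxy $1+2/n$, and $P^{(c)}-P$, read as a vector, has variance proxy $1/(2n)$. Since $\Pi$ is independent of $(X,P^{(1)})$, the first assertion follows from \eqref{Eq:SubGauss} with $d=K$.

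Let $\Pi_0$ be the projection onto the column space of $D$. Each of the inequalities
\begin{align*}
\|\Pi(X-2P^{(1)}q_0)\|&\le\sqrt6\,b, & \|\Pi(P^{(1)}-P)\|&\le b,\\
\|\Pi_0(P^{(2)}-P)\|&\le b, & \|P^{(2)}-P\|&\le\sqrt{2KM/n}+b
\end{align*}
fails with probability at most $e^{-t}$. For the first three this is \eqref{Eq:SubGauss} with $d=K$, $K^2$ and $K^2$. For the fourth, note that $\frac12\|P^{(2)}-P\|^2$ is a sum of $KM$ independent variables in $[0,1]$ with means at most $1/(2n)$. As $e^x\le1+2x$ on $[0,1]$, we get $\E\exp(\frac12\|P^{(2)}-P\|^2)\le e^{KM/n}$, and Markov's inequality applies.

Suppose that all four inequalities hold. Let $h$ be a contrast of norm one and put $x=\|Ph\|$, so that $x\ge\sqrt\lambda\ge1/r\ge16b$. The vector $P^{(2)}h$ lies in the range of $\Pi$. Hence
\[
\|\Pi Ph\|\ge\frac{\langle P^{(2)}h,Ph\rangle}{\|P^{(2)}h\|}
\ge\frac{x(x-b)}{x+b+\sqrt{2KM/n}}
\ge\frac{x^2}{2\sqrt{x^2+KM/n}}\ge\frac1{2r}.
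\]
The third step uses $b\le x/16$, the Cauchy--Schwarz inequality and $(17/16)^2+2\le(15/8)^2$. It follows that $\|\Pi P^{(1)}h\|\ge1/(2r)-b\ge7/(16r)$. The bound in the definition of $\mathcal C$ is at most $6b^2$. Thus every $q\in\mathcal C$ satisfies
\[
\frac7{8r}\|q-q_0\|\le\|2\Pi P^{(1)}(q-q_0)\|\le2\sqrt6\,b .
\]
Since $16\sqrt6/7<6$, the proof is complete.
\end{proof}

The second lemma shows that the one-step estimator is asymptotically normal and does not depend on its starting point to first order. This holds on the boundary of the simplex too. Write $k_0=k(q_0)$, $a=a_{k_0}$, $\pi_m=P_mq_0$ and
\[
v=\lambda+KM/n=r^2\lambda^2 .
\]
Under $(B2)$ we have $v\ge\lambda\to\infty$ and $\sqrt v=o(\lambda)$. Define
\[
\bar A=2\sum_mD_m^T\,\E[W_m(q_0)]\,D_m,\qquad\bar V=\Cov(S(q_0)),\qquad s^2=a^T\bar A^{-1}\bar V\bar A^{-1}a,
\]
and $N=a^T\bar A^{-1}S(q_0)/s$. For a deterministic sequence $\rho\to0$, let
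\[
\mathcal Q=\{q\in\Sim:\|q-q_0\|\le\rho,\ k(q)=k_0\}.
\]
The letter $C$ denotes constants that do not depend on $M$.

\begin{lemma}\label{Lem:Expansion}
Assume $(B1)$--$(B3)$, $n\ge2$ and $1\le L\le n/2$. Then all eigenvalues of $\bar A$ are of order $\lambda$, all eigenvalues of $\bar V$ are of order $v$, and $s\asymp r$. Furthermore, $N$ converges in distribution to $\mathcal N(0,1)$ and
\[
\sup_{q\in\mathcal Q}\big|q_{k_0}+T(q)-d_\infty-sN\big|=o_\Pro(s).
\]
\end{lemma}

\begin{proof}
We use repeatedly that $\hat P^{(1)}_m$, $\hat P^{(2)}_m$, $\check P_m$, $X_m$ and $Z_m(\cdot)$, $m\le M$, are independent.

\emph{Step 1: Moment bounds.} By $(B1)$, $I_m\le1/\varepsilon_p$. By $(B3)$ and $n_k-L\ge n/2$,
\begin{equation}\label{Eq:Moments}
\begin{gathered}
\|D_m\|+\|\hat D_m^{(c)}\|\le C,\qquad\E\|\hat D_m^{(c)}-D_m\|^2\le C/n,\\
\sum_m\|D_m\|^2\le C\lambda,\qquad\sum_m\E\|\hat D_m\|^2\le Cv .
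\end{gathered}
\end{equation}
Put $w_m=(\min_{k,i}\check p_{kim}+1/L)^{-1}$. Then $w_m\le L$, and Hoeffding's inequality gives $\Pro(w_m>2/\varepsilon_p)\le Ce^{-L\varepsilon_p^2/2}$. So each moment of $w_m$ is bounded uniformly in $m$ and $L$.

Let $\mathcal B\subset\mathbb R^K$ be the unit cube given by $1/(2K)\le x_{k_0}\le1+1/(2K)$ and $0\le x_k\le1$ for $k\ne k_0$. Since $q_{0,k_0}\ge1/K$, it contains $\mathcal Q$ for large $M$. The formula for $W_m(x)$ makes sense on $\mathcal B$, where all entries of $\check P_mx+L^{-1}\one$ are at least $1/(2Kw_m)$. Hence the partial derivatives of $W_m$ of order $j\le K+1$ are bounded on $\mathcal B$ by $Cw_m^{j+1}$. For $J\subseteq\{1,\dots,K\}$ write $\partial_J=\prod_{k\in J}\partial/\partial x_k$. On a unit interval, $\sup|f|\le\int|f|+\int|f'|$. Applying this in each coordinate gives, for smooth $f$,
\begin{equation}\label{Eq:Sobolev}
\sup_{x\in\mathcal B}\|f(x)\|\le\sum_J\int_{\mathcal B}\|\partial_Jf(x)\|\,dx .
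\end{equation}

\emph{Step 2: The normal limit.} The diagonal entries of $W_m(q_0)$ lie in $[1/2,w_m]$, so $\lambda\,\Id\preceq\bar A\preceq C\lambda\,\Id$. With $\Sigma(\pi)=\diag(\pi)-\pi\pi^T$ we have
\begin{equation}\label{Eq:Vbar}
\bar V=\Big(2+\frac4L\Big)\sum_m\E\big[\hat D_m^TW_m(q_0)\Sigma(\pi_m)W_m(q_0)\hat D_m\big]\preceq Cv\,\Id .
\end{equation}
For the lower bound, let $y$ be in the column space of $\hat D_m$ and put $z=W_m(q_0)y$. The entries of $y$ sum to zero, so $\min_iz_i\le0\le\max_iz_i$ and
\[
z^T\Sigma(\pi_m)z=\sum_{i<i'}\pi_{im}\pi_{i'm}(z_i-z_{i'})^2\ge\varepsilon_p^2\max_iz_i^2\ge\varepsilon_p^3\|y\|^2/4 .
\]
Moreover, $1-\|p_{k\cdot m}\|^2\ge\varepsilon_p$ gives
\[
\sum_m\E[\hat D_m^T\hat D_m]=D^TD+G^T\diag\Big(\sum_m\frac{1-\|p_{k\cdot m}\|^2}{2(n_k-L)}\Big)_{k\le K}G
\succeq\Big(\lambda+\frac{\varepsilon_pM}{2\max_kn_k}\Big)\Id .
\]
By $(B3)$ we obtain $\bar V\succeq C^{-1}v\,\Id$, and so $s^2\asymp v/\lambda^2=r^2$. The summands of $S(q_0)$ are independent and centred, with norms at most $Cw_m\|\hat D_m\|$. By \eqref{Eq:Moments}, their third absolute moments add up to $O(v)=o(v^{3/2})$. Lyapunov's theorem yields the limit of $N$.

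\emph{Step 3: The matrix $\hat A$.} Put
\[
A(x)=2\sum_m\hat D_m^TW_m(x)D_m,\qquad A^\circ(x)=2\sum_mD_m^TW_m(x)D_m .
\]
For each $J$ and $x\in\mathcal B$, both $\partial_J(\hat A-A^\circ)(x)$ and $\partial_J(A-A^\circ)(x)$ are sums of independent centred matrices. Their second moments are at most $C\sum_m(\|D_m\|^2/n+1/n^2)\le Cv$. By \eqref{Eq:Sobolev},
\begin{equation}\label{Eq:Adiff}
\sup_{\mathcal B}\|\hat A-A^\circ\|+\sup_{\mathcal B}\|A-A^\circ\|=O_\Pro(\sqrt v).
\end{equation}
Next, $\sup_{q\in\mathcal Q}\|A^\circ(q)-A^\circ(q_0)\|\le C\rho\sum_mw_m^2\|D_m\|^2=O_\Pro(\rho\lambda)$. Also $\E\|A^\circ(q_0)-\bar A\|^2\le C\sum_m\|D_m\|^4\le C\lambda$. Hence $\sup_{\mathcal Q}\|\hat A-\bar A\|=o_\Pro(\lambda)$. With probability tending to one, $\hat A$ is therefore invertible on $\mathcal Q$, and
\begin{equation}\label{Eq:Ainv}
\sup_{q\in\mathcal Q}\|\hat A(q)^{-1}-\bar A^{-1}\|=o_\Pro(1/\lambda).
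\end{equation}

\emph{Step 4: The score.} Define
\[
\zeta_m(q)=X_m-2\pi_m-\frac2L\big(Z_m(q)-LP_mq\big),\qquad R(x,q)=\sum_m\hat D_m^TW_m(x)\zeta_m(q).
\]
The vectors $\zeta_m(q)$ are centred, and
\begin{equation}\label{Eq:Sdecomp}
S(q)=A(q)G^T(q_0-q)+R(q,q),\qquad R(q_0,q_0)=S(q_0).
\end{equation}
We treat the two arguments of $R$ separately. Every derivative of $x\mapsto R(x,q_0)$ of order at most $K+1$ is a sum of independent centred vectors, with second moment at most $Cv$. Applying \eqref{Eq:Sobolev} to the gradient gives
\begin{equation}\label{Eq:Rfirst}
\sup_{q\in\mathcal Q}\|R(q,q_0)-R(q_0,q_0)\|=O_\Pro(\rho\sqrt v).
\end{equation}

For the second argument, fix deterministic vectors $h_m\in\mathbb R^{I_m}$. Put $y_k=(q_0)_{\le k}$ and, for $k<K$,
\[
f_{kjm}(y)=\big\langle h_m,Y^{(1)}_{kjm}-Y^{(1)}_{k+1,j,m}\big\rangle\big(\ind\{U_{jm}\le y\}-\ind\{U_{jm}\le y_k\}\big).
\]
Summation by parts in the definition of $Z_m(q)$ shows that
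\[
\sum_m\langle h_m,\zeta_m(q)-\zeta_m(q_0)\rangle=-\frac2L\sum_{k<K}\sum_{j,m}(f_{kjm}-\E f_{kjm})(q_{\le k}).
\]
For $q\in\mathcal Q$ we have $|q_{\le k}-y_k|\le\sqrt K\rho$. Fix $k$, let $\omega_{jm}$ be independent random signs, and take suprema over $|y-y_k|\le\sqrt K\rho$. Then
\begin{align*}
\E\sup_y\Big|\sum_{j,m}(f_{kjm}-\E f_{kjm})(y)\Big|
&\le2\,\E\sup_y\Big|\sum_{j,m}\omega_{jm}f_{kjm}(y)\Big|\\
&\le C\Big(\sum_{j,m}\|h_m\|^2\,\Pro\big(|U_{jm}-y_k|\le\sqrt K\rho\big)\Big)^{1/2}.
\end{align*}
The first step is symmetrization. For the second, condition on everything but the signs. On either side of $y_k$, the symmetrized sum then runs through the partial sums of independent centred variables, ordered by $|U_{jm}-y_k|$. Doob's $L^2$ inequality and Jensen's inequality give the bound. Consequently,
\[
\E\sup_{q\in\mathcal Q}\Big|\sum_m\langle h_m,\zeta_m(q)-\zeta_m(q_0)\rangle\Big|\le C\Big(\rho\sum_m\|h_m\|^2\Big)^{1/2}.
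\]
We apply this conditionally on $(\hat P^{(1)},\hat P^{(2)},\check P)$, with $h_m$ a column of $\partial_JW_m(x)\hat D_m$. The result is $\E\sup_{q\in\mathcal Q}\|\partial_JR(x,q)-\partial_JR(x,q_0)\|\le C\sqrt{\rho v}$ for all $J$ and all $x\in\mathcal B$. By \eqref{Eq:Sobolev},
\[
\E\sup_{q\in\mathcal Q}\sup_{x\in\mathcal B}\|R(x,q)-R(x,q_0)\|\le C\sqrt{\rho v}.
\]
Together with \eqref{Eq:Rfirst}, this shows
\begin{equation}\label{Eq:Runiform}
\sup_{q\in\mathcal Q}\|R(q,q)-S(q_0)\|=o_\Pro(\sqrt v).
\end{equation}

\emph{Step 5: Conclusion.} We have $d_\infty-q_{k_0}=a^TG^T(q_0-q)$. If $q\in\mathcal Q$ and $\hat A(q)$ is invertible, \eqref{Eq:Sdecomp} therefore gives
\[
q_{k_0}+T(q)-d_\infty=a^T\hat A(q)^{-1}\Big[\big(A(q)-\hat A(q)\big)G^T(q_0-q)+R(q,q)\Big].
\]
By \eqref{Eq:Adiff} and \eqref{Eq:Runiform}, the bracket equals $S(q_0)+o_\Pro(\sqrt v)$ uniformly on $\mathcal Q$. The assertion now follows from \eqref{Eq:Ainv}, $S(q_0)=O_\Pro(\sqrt v)$ and $s\asymp\sqrt v/\lambda$.
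\end{proof}

The third lemma identifies the critical values, again uniformly in the candidate vector.

\begin{lemma}\label{Lem:Quantile}
Under the assumptions of Lemma~\ref{Lem:Expansion}, if $\gamma\to0$, then
\[
\sup_{q\in\mathcal Q}|\xi(q)-su_{1-\alpha}|=o_\Pro(s).
\]
\end{lemma}

\begin{proof}
Let $\bar\pi_m(q)=(X_m+Z_m(q))/(L+2)$. Then $X_m^*-\frac2LZ_m^*=\frac{L+2}L(X_m^*-2\bar\pi_m(q))$. Under the resampling, $X_m^*$ is multivariate hypergeometric with mean $2\bar\pi_m(q)$ and covariance $\frac{2L}{L+1}\Sigma(\bar\pi_m(q))$. So $S^*(q)$ is a sum of independent centred vectors of norms at most $Cw_m\|\hat D_m\|$, with covariance
\[
V^*(q)=\frac{2(L+2)^2}{L(L+1)}\sum_m\hat D_m^TW_m(q)\Sigma(\bar\pi_m(q))W_m(q)\hat D_m .
\]
At $q_0$ the pool has distribution $\Multi(L+2,\pi_m)$, whence $\E\Sigma(\bar\pi_m(q_0))=\frac{L+1}{L+2}\Sigma(\pi_m)$. Comparison with \eqref{Eq:Vbar} shows $\E V^*(q_0)=\bar V$. By independence of the markers,
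\[
\E\|V^*(q_0)-\bar V\|^2\le C\sum_m\E[w_m^4]\,\E\|\hat D_m\|^4\le Cv .
\]
As $q$ varies in $\mathcal Q$, the $j$-th synthetic allele at marker $m$ can change only if $U_{jm}$ is within $\sqrt K\rho$ of one of the numbers $(q_0)_{\le k}$. Hence $\E\sup_{q\in\mathcal Q}\|\bar\pi_m(q)-\bar\pi_m(q_0)\|\le C\rho$, and this supremum is independent of $(\hat D_m,w_m)$. Since also $\|W_m(q)-W_m(q_0)\|\le C\rho w_m^2$, we get $\E\sup_{q\in\mathcal Q}\|V^*(q)-V^*(q_0)\|\le C\rho v$.

Thus $\sup_{\mathcal Q}\|V^*-\bar V\|=o_\Pro(v)$. By \eqref{Eq:Ainv}, the resampling variance of $T^*(q)$ is $s^2(1+o_\Pro(1))$, uniformly on $\mathcal Q$. The third absolute moments of its summands add up to at most
\[
C\sup_{q\in\mathcal Q}\|\hat A(q)^{-1}\|^3\sum_mw_m^3\|\hat D_m\|^3=O_\Pro(v/\lambda^3)=o_\Pro(s^3).
\]
By the Berry--Esseen inequality for independent summands, the resampling distribution function of $T^*(q)/s$ converges to $\Phi$ in probability, uniformly in its argument and in $q\in\mathcal Q$. Since $\Phi$ is strictly increasing and $\gamma\to0$, the quantiles converge uniformly as well.
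\end{proof}

We can now state the main result. The local power will be expressed through
\begin{equation}\label{Eq:Sigma}
\sigma^2=a^T\big(\Gamma^{-1}+\Gamma^{-1}\Omega\,\Gamma^{-1}\big)a,
\end{equation}
where
\[
\Gamma=2\sum_mD_m^T\diag(\pi_m)^{-1}D_m,\qquad
\Omega=G^T\diag\Big(\frac1{n_k}\sum_{m,i}\frac{p_{kim}(1-p_{kim})}{\pi_{im}}\Big)_{k\le K}G .
\]
The matrix $\Gamma$ is the Fisher information for known frequencies.

\begin{theorem}\label{Th:Main}
Let $\mathcal R$ be the event that Algorithm~\ref{Alg} rejects $H_0$. Parts (a) and (b) hold for all $K\ge2$, $M\ge1$ and $n_1,\dots,n_K\in\{1,2,\dots,\infty\}$, for all allele frequencies and for all $q_0\in\Sim$.
\begin{itemize}
\item[(a)] If $d_\infty\le\eps$, then $\Pro(\mathcal R)\le\alpha$.
\item[(b)] If $t\ge\log(1/\gamma)$ and $d_\infty\ge\eps+8r\sqrt{K^2+2t}$, then $\Pro(\mathcal R)\ge1-4e^{-t}$.
\end{itemize}
For parts (c) and (d), assume $(B1)$--$(B3)$ and $n\ge2$. Let $\gamma\to0$ with $r^2\log(1/\gamma)\to0$, and let $q_0$ be an arbitrary sequence in $\Sim$.
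\begin{itemize}
\item[(c)] For every choice of $1\le L\le n/2$,
\[
\lim_{M\to\infty}\Pro(\mathcal R)=
\begin{cases}
0&\text{if }(d_\infty-\eps)/r\to-\infty,\\
\alpha&\text{if }d_\infty=\eps,\\
1&\text{if }(d_\infty-\eps)/r\to+\infty.
\end{cases}
\]
\item[(d)] If $L\to\infty$, $L/n\to0$ and $(d_\infty-\eps)/\sigma\to\tau\in(0,\infty)$, then
\[
\liminf_{M\to\infty}\Pro(\mathcal R)\ge\Phi(\tau-u_{1-\alpha}).
\]
\end{itemize}
\end{theorem}

By Remark~\ref{Rem:Assumptions}, part (c) with $n=\infty$, $\gamma=\alpha/(2M)$ and a fixed interior $q_0$ gives the three limits that \citet{DHLP} prove for their test. Because (c) allows arbitrary sequences $q_0$, its limits are uniform.

\begin{proof}
\textbf{Proof of part (a).} Suppose that $d_\infty\le\eps$ and $q_0\in\mathcal C$. Then $q_0\in\mathcal C_0$. If $n=1$, the test does not reject, and (a) follows from Lemma~\ref{Lem:Region}. If $n\ge2$, rejection requires \eqref{Eq:Decision} at $q=q_0$. Thus
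\begin{equation}\label{Eq:Inclusion}
\mathcal R\subseteq\{q_0\notin\mathcal C\}\cup\{T(q_0)>\eps-d_\infty+\xi(q_0)\}
\subseteq\{q_0\notin\mathcal C\}\cup\{T(q_0)>\xi(q_0)\}.
\end{equation}
The $j$-th synthetic allele in $Z_m(q_0)$ has distribution $\sum_kq_{0,k}p_{k\cdot m}=\pi_m$. It is a function of $U_{jm}$ and $(Y^{(1)}_{kjm})_{k\le K}$. These variables enter no other synthetic allele and none of $\hat P^{(1)}$, $\hat P^{(2)}$ and $\check P$. Hence the $L+2$ alleles in the pool at marker $m$ are independent and identically distributed. They are also independent of the other pools and of the three matrices.

Let $\mathcal G$ be the $\sigma$-algebra generated by the three matrices and the counts $X_m+Z_m(q_0)$, $m\le M$. Given $\mathcal G$, the $X_m$ are independent, and each is a sample of size two drawn without replacement from its pool. The conditional distribution of $T(q_0)$ is therefore the resampling distribution of $T^*(q_0)$, and $\xi(q_0)$ is its $\mathcal G$-measurable $(1-\alpha+\gamma)$-quantile. So $\Pro(T(q_0)>\xi(q_0))\le\alpha-\gamma$. Now \eqref{Eq:Inclusion} and Lemma~\ref{Lem:Region} give (a).

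\medskip\noindent
\textbf{Proof of part (b).} Let $b=\sqrt{K^2+2t}$. Since $8br\le d_\infty-\eps<1/2$, Lemma~\ref{Lem:Region} applies. With probability at least $1-4e^{-t}$, every $q\in\mathcal C$ satisfies $\max_kq_k\ge d_\infty-6br>\eps$. Then $\mathcal C_0$ is empty and the test rejects.

\medskip\noindent
\textbf{Proof of parts (c) and (d).} Take $\rho=6r\sqrt{K^2+2\log(1/\gamma)}$, which tends to zero. Since $s\asymp r$, part (c) follows from Claim~\ref{Claim:Power} below. Part (d) follows from Claims~\ref{Claim:Power} and~\ref{Claim:Variance}.

\begin{claim}\label{Claim:Power}
Let $\psi=\Phi((d_\infty-\eps)/s-u_{1-\alpha})$. If $d_\infty\ge\eps$, then $\Pro(\mathcal R)\ge\psi-o(1)$. If $d_\infty\le\eps$, then $\Pro(\mathcal R)\le\psi+o(1)$.
\end{claim}

\begin{proof}[Proof of Claim \ref{Claim:Power}]\renewcommand{\qedsymbol}{$\triangle$}
Let $d_\infty\ge\eps$. For large $M$ we have $\rho<\eps-1/2$, so every $q\in\Sim$ with $\|q-q_0\|\le\rho$ has $k(q)=k_0$. Lemma~\ref{Lem:Region} with $t=\log(1/\gamma)$ then gives $\Pro(\mathcal C\subseteq\mathcal Q)\ge1-4\gamma$. By Lemmas~\ref{Lem:Expansion} and~\ref{Lem:Quantile},
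\begin{equation}\label{Eq:Final}
\frac{q_{k_0}+T(q)-\eps-\xi(q)}s=\frac{d_\infty-\eps}s+N-u_{1-\alpha}+o_\Pro(1)
\end{equation}
uniformly in $q\in\mathcal Q$. The test rejects if $\mathcal C\subseteq\mathcal Q$ and the left side is positive on all of $\mathcal Q$. This has probability at least $\psi-o(1)$. If $d_\infty\le\eps$, combine the first inclusion in \eqref{Eq:Inclusion} with \eqref{Eq:Final} at $q=q_0$.
\end{proof}

\begin{claim}\label{Claim:Variance}
If $L\to\infty$ and $L/n\to0$, then $s/\sigma\to1$.
\end{claim}

\begin{proof}[Proof of Claim \ref{Claim:Variance}]\renewcommand{\qedsymbol}{$\triangle$}
Put $W_m^0=\diag(\pi_m)^{-1}$. Then
\[
\|W_m(q_0)-W_m^0\|\le Cw_m\big(\|\check P_m-P_m\|+1/L\big),
\]
so $\max_m\E\|W_m(q_0)-W_m^0\|^2\to0$ by the Cauchy--Schwarz inequality. With \eqref{Eq:Moments} this gives $\bar A=\Gamma+o(\lambda)$. We have $W_m^0\Sigma(\pi_m)W_m^0=W_m^0-\one\one^T$ and $\one^T\hat D_m=0$. Hence \eqref{Eq:Vbar} becomes
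\begin{align*}
\bar V&=2\sum_m\E[\hat D_m^TW_m^0\hat D_m]+o(v)\\
&=\Gamma+G^T\diag\Big(\frac1{n_k-L}\sum_{m,i}\frac{p_{kim}(1-p_{kim})}{\pi_{im}}\Big)_{k\le K}G+o(v)=\Gamma+\Omega+o(v).
\end{align*}
The claim follows because the eigenvalues of $\bar A$ and $\bar V$ are of order $\lambda$ and $v$, respectively.
\end{proof}

This proves the theorem.
\end{proof}

\begin{remark}[Thresholds chosen from the data]
The event on the right of \eqref{Eq:Inclusion} does not involve $\eps$. Suppose the test is run for all thresholds in $(1/2,1)$ with the same random numbers. Then, with probability at least $1-\alpha$, no threshold $\eps\ge d_\infty$ is rejected. The supremum of the rejected thresholds is therefore a finite-sample lower confidence bound for $d_\infty$.
\end{remark}

\begin{remark}[Finitely many resamples]
Parts (a) and (b) remain true if $\xi(q)$ is replaced by the $\lceil(1-\alpha+\gamma)(B+1)\rceil$-th smallest of $B$ independent copies of $T^*(q)$, read as $+\infty$ if this index exceeds $B$. Indeed, given $\mathcal G$, the statistic $T(q_0)$ and its $B$ copies are independent and identically distributed.
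\end{remark}

\section{Theoretical Evaluation of the Statistical Test}\label{Sec:Evaluation}

We first compare Algorithm~\ref{Alg} with arbitrary, possibly randomized, tests. We then turn to the constrained parametric bootstrap.

\subsection{Optimality of the separation rate and of the panel size}

For fixed $K$ and $\gamma$, Theorem~\ref{Th:Main}(b) shows that an excess of order $r$ over the threshold can be detected, even with one reference individual per population. Neither the rate nor this requirement on the panel can be improved. Let $\mathcal P$ be the set of bi-allelic designs $P$ with all frequencies in $[1/4,3/4]$.

\begin{theorem}\label{Th:Rate}
\begin{itemize}
\item[(a)] Let $M\ge K$, $0<\lambda_0\le M/(16K^2)$ and $0<\Delta\le1-\eps$, and let the panel sizes be arbitrary. Suppose a test has level $\alpha$ for every $P\in\mathcal P$ with $\lambda=\lambda_0$. Then, for one such $P$ and some $q_0$ with $d_\infty=\eps+\Delta$, its power is at most
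\[
\alpha+15K^2\Delta/r .
\]
\item[(b)] Suppose that the panel contains only one allele copy per population and marker. Let $q^0$ satisfy $H_0$ and $q^1$ satisfy $H_1$, both with positive entries. There is a $c>0$ with the following property for all $M\ge K^2$. If a test has level $\alpha$ at $q^0$ for every $P\in\mathcal P$ with $\lambda\ge cM$, then its power at $q^1$ is at most $\alpha$ for one such $P$.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts, $P$ is generated from independent random signs $\omega_m$. The level constraint is preserved when we average over the signs. It therefore suffices to bound the total variation distance between the two averaged distributions of the data.

\medskip\noindent
\textbf{Proof of part (a).} We may assume $n_1=n$. Put $M_0=\lfloor M/K\rfloor\ge M/(2K)$ and
\[
\delta^2=2K\lambda_0/M_0\le4K^2\lambda_0/M\le1/4 .
\]
Form $K-1$ groups of $M_0$ markers. For $m$ in group $k$ let $p_{k1m}=(1+\omega_m\delta)/2$, and give allele 1 frequency $1/2$ in all other cases. A contrast $h$ of norm one then has $\|Ph\|^2=\frac12M_0\delta^2(1-h_K^2)$, and the maximum of $h_K^2$ is $(K-1)/K$. So $\lambda=\lambda_0$ for every choice of signs.

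We compare $q=(y,0,\dots,0,1-y)$ for $y=\eps$ and $y=\eps+\Delta$. The averaged distributions are products over the markers and differ only in group 1. At such a marker, code the two ordered alleles of the individual by $x_1,x_2\in\{-1,1\}$, and let $\mu=\E[\omega_m\mid\text{panel}]$. Given the panel, the pair $(x_1,x_2)$ has probability
\[
\tfrac14\,\E\big[(1+y\delta\omega_mx_1)(1+y\delta\omega_mx_2)\mid\text{panel}\big]
=\tfrac14\big(1+y\delta\mu(x_1+x_2)+y^2\delta^2x_1x_2\big)\ge\tfrac1{16}.
\]
The $\chi^2$-divergence between the two conditional distributions is thus at most $8\Delta^2\delta^2(\mu^2+2\delta^2)$, and so is their Kullback--Leibler divergence.

By Pinsker's inequality, $\E\mu^2$ is at most twice the mutual information between $\omega_m$ and the panel. That information is at most $2n\delta^2$, because each of the $2n$ relevant alleles has, given $\omega_m$, divergence at most $\delta^2$ from a fair coin. Hence $\E\mu^2+2\delta^2\le\min\{3/2,6n\delta^2\}$. The total Kullback--Leibler divergence is at most
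\[
16K\Delta^2\lambda_0\min\Big\{\frac32,\frac{24K^2n\lambda_0}M\Big\}
\le16K\Big(\frac32+24K^3\Big)\frac{\Delta^2}{r^2}\le400K^4\frac{\Delta^2}{r^2}.
\]
By Pinsker's inequality, the total variation distance is at most $15K^2\Delta/r$.

\medskip\noindent
\textbf{Proof of part (b).} Let $q\in\{q^0,q^1\}$, and assign the pairs $k<l$ cyclically to the markers. At a marker with pair $(k,l)$ put
\[
p_{k1m}=\tfrac12\big(1+\omega_m\delta\sqrt{q_l/q_k}\big),\qquad p_{l1m}=\tfrac12\big(1-\omega_m\delta\sqrt{q_k/q_l}\big),
\]
and let the other populations have frequency $1/2$. Choose $\delta>0$ so small that $P\in\mathcal P$ for both values of $q$. For a contrast $h$, one cycle contributes
\[
\frac{\delta^2}2\sum_{k<l}q_kq_l\Big(\frac{h_k}{q_k}-\frac{h_l}{q_l}\Big)^2=\frac{\delta^2}2\sum_k\frac{h_k^2}{q_k}\ge\frac{\delta^2}2\|h\|^2
\]
to $\|Ph\|^2$. So $\lambda\ge cM$ for some $c>0$. Since $P_mq=(1/2,1/2)^T$, the alleles of the individual are fair coins, independent of the signs and of the panel. After averaging, the reference alleles $y_k,y_l\in\{-1,1\}$ of the pair have probability $(1-\delta^2y_ky_l)/4$, and the remaining reference alleles are independent fair coins. The averaged distribution is therefore the same for $q^0$ and $q^1$.
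\end{proof}

\subsection{Optimality of the local power}

We next show that the constant in Theorem~\ref{Th:Main}(d) is best possible in two settings. The first is $n\lambda/M\to\infty$. Under the conditions of \citet{DHLP}, this just means $n\to\infty$.

The second is the model of \citet{balding1995}, restricted to $(B1)$. Here the markers are bi-allelic, with ancestral frequencies $\theta_m\in[2\varepsilon_p,1-2\varepsilon_p]$ and fixation index $F\in(0,1)$. The $p_{k1m}$ are drawn independently from the distributions
\[
\mathrm{Beta}\Big(\theta_m\frac{1-F}F,\ (1-\theta_m)\frac{1-F}F\Big)\quad\text{conditioned on }[\varepsilon_p,1-\varepsilon_p].
\]
In this setting, level and power are averaged over $P$, and $n_1=\dots=n_K=n$. Put
\begin{equation}\label{Eq:SigmaBN}
\sigma_{\mathrm{BN}}^2=\frac{K-1}K\cdot\frac1{2MF}\Big(1+\frac1{2nF}\Big).
\end{equation}

\begin{theorem}\label{Th:Envelope}
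Let $\tau\in(0,\infty)$, and let the entries of the sequence $q_0$ be bounded away from zero. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $(B1)$--$(B3)$ hold, $n\lambda/M\to\infty$ and $(d_\infty-\eps)/\sigma\to\tau$. Competing tests may use $P$.
\item[(b)] The frequencies follow the Balding--Nichols model, with $F\to0$, $n\to\infty$, $\sigma_{\mathrm{BN}}\to0$ and $(d_\infty-\eps)/\sigma_{\mathrm{BN}}\to\tau$. Competing tests may use $F$ and $\theta_1,\dots,\theta_M$.
\end{itemize}
Then every sequence of tests of level $\alpha+o(1)$ has power at most $\Phi(\tau-u_{1-\alpha})+o(1)$ at $q_0$. The power of Algorithm~\ref{Alg} converges to this bound if $L\to\infty$, $L/n\to0$, $\gamma\to0$ and $(d_\infty-\eps)^2\log(1/\gamma)\to0$.
\end{theorem}

\begin{proof}
We use a standard likelihood ratio bound. Suppose that the likelihood ratio of $q_0$ with respect to a null vector $q^\dagger$ is $\Lambda=\prod_j(1+g_j)$. Suppose also that under $q^\dagger$ the $g_j$ are independent and centred, with
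\begin{equation}\label{Eq:LAN}
\max_j\sup|g_j|\to0,\qquad\sum_j\E_{q^\dagger}g_j^2\to\tau^2 .
\end{equation}
Then $\sum_jg_j^2\to\tau^2$ in probability, and Lindeberg's theorem shows that $\log\Lambda$ converges in distribution to $\mathcal N(-\tau^2/2,\tau^2)$. Let $\kappa=\exp(\tau u_{1-\alpha}-\tau^2/2)$. For a test $\varphi$ of level $\alpha+o(1)$,
\[
\E_{q_0}\varphi\le\kappa\,\E_{q^\dagger}\varphi+\E_{q^\dagger}(\Lambda-\kappa)_+
\le\kappa\alpha+1-\E_{q^\dagger}\min\{\Lambda,\kappa\}+o(1)\longrightarrow\Phi(\tau-u_{1-\alpha}).
\]
We will take $q^\dagger=q_0-h$ for a contrast $h\to0$ with $h_{k_0}=d_\infty-\eps$. For large $M$ this vector lies in $\Sim$ and has maximum $\eps$. It remains to verify \eqref{Eq:LAN} and to show that the bound is attained.

\medskip\noindent
\textbf{Proof in case (a).} Since $\|\Omega\|\le CM/n=o(\lambda)$, we have $\sigma^2\sim a^T\Gamma^{-1}a$. Take
\[
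h=(d_\infty-\eps)\frac{G\Gamma^{-1}a}{a^T\Gamma^{-1}a},
\]
which tends to zero by $(B1)$--$(B3)$. An allele of type $i$ of the individual at marker $m$ contributes $g=(P_mh)_i/(P_mq^\dagger)_i=O(\|h\|)$. The second moments add up to
\[
2\sum_{m,i}\frac{(P_mh)_i^2}{(P_mq^\dagger)_i}\sim h^TG\Gamma G^Th=\frac{(d_\infty-\eps)^2}{a^T\Gamma^{-1}a}\longrightarrow\tau^2 .
\]
So \eqref{Eq:LAN} holds. As $d_\infty-\eps\asymp r$, the bound is attained by Theorem~\ref{Th:Main}(a) and (d).

\medskip\noindent
\textbf{Proof in case (b).} Consider one marker and drop its index. All estimates below are uniform over the markers. Put $\eta=(p_{k1}-\theta)_{k\le K}$. \citet{marchal2017} show that a centred $\mathrm{Beta}(c_1,c_2)$ variable has variance proxy $1/(4(c_1+c_2+1))$, which here equals $F/4$. Hence conditioning on $[\varepsilon_p,1-\varepsilon_p]$ changes the expectation of a uniformly bounded function of $\eta$ and the panel by $O(e^{-2\varepsilon_p^2/F})=O(F^3)$. Moreover,
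\begin{equation}\label{Eq:BetaTail}
\Pro(\|\eta\|>x)\le Ce^{-2x^2/(KF)},\qquad\E\|\eta\|^j=O(F^{j/2})\quad\text{for each }j.
\end{equation}

Let $\bar p$ be the vector of panel frequencies of allele 1. Put
\[
\phi=\Big(1+\frac{1-F}{2nF}\Big)^{-1},\qquad\mu^\circ=\phi(\bar p-\theta\one),\qquad\mu=\E[\eta\mid\text{panel}],
\]
and note that $F/\phi=F+(1-F)/(2n)\to0$. Under the unconditioned Beta prior, $\mu^\circ$ is the posterior mean of $\eta$, and its second moment matrix is $\phi F\theta(1-\theta)\Id$. Under the conditioned prior,
\[
\E\|\mu-\mu^\circ\|^2=\E\langle\mu-\mu^\circ,\eta-\mu^\circ\rangle=O(F^3),
\]
because the same inner product has expectation zero under the unconditioned prior. Therefore
\begin{equation}\label{Eq:PostMean}
\E[\mu\mu^T]=\phi F\theta(1-\theta)\big(\Id+o(1)\big).
\end{equation}

Take $h=(d_\infty-\eps)Ga/\|a\|^2$, so that $\|h\|^2=(d_\infty-\eps)^2K/(K-1)$. Let $\beta_x(y)$ be the probability of the ordered allele pair $x$ when allele 1 has frequency $y$. This is a quadratic polynomial in $y$, and $\sum_x\beta_x'(\theta)^2/\beta_x(\theta)=2/(\theta(1-\theta))$. Given the panel, the individual has the pair $x$ with probability
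\[
f_q(x)=\E[\beta_x(\theta+\langle q,\eta\rangle)\mid\text{panel}]\ge\varepsilon_p^2 .
\]
The marker contributes $g=(f_{q_0}-f_{q^\dagger})/f_{q^\dagger}=O(\|h\|)$. Expanding $\beta_x$ around $\theta$ gives
\begin{align*}
f_{q_0}(x)-f_{q^\dagger}(x)&=\beta_x'(\theta)\langle h,\mu\rangle+O\big(\|h\|\,\E[\|\eta\|^2\mid\text{panel}]\big),\\
1/f_{q^\dagger}(x)&=1/\beta_x(\theta)+O\big(\E[\|\eta\|\mid\text{panel}]\big).
\end{align*}
The first remainder has second moment $O(\|h\|^2F^2)=o(\|h\|^2\phi F)$. The second remainder, multiplied by $\langle h,\mu\rangle^2$, has expectation at most
\[
C\|h\|^2\,\E\big[\|\mu\|^2\|\eta\|\big]\le C\|h\|^2\big(F^{1/4}\E\|\mu\|^2+\Pro(\|\eta\|>F^{1/4})\big)=o(\|h\|^2\phi F),
\]
by \eqref{Eq:BetaTail} and \eqref{Eq:PostMean}. Thus $\E_{q^\dagger}g^2=2\phi F\|h\|^2(1+o(1))$. Since $\phi\,(1+1/(2nF))\to1$, summing over the markers gives $(1+o(1))(d_\infty-\eps)^2/\sigma_{\mathrm{BN}}^2$. So \eqref{Eq:LAN} holds.

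To see that the bound is attained, note that $\pi_{1m}=\theta_m+\langle q_0,\eta_m\rangle$ and
\[
\Gamma=2\sum_m\frac{G^T\eta_m\eta_m^TG}{\pi_{1m}(1-\pi_{1m})},\qquad
\Omega=\frac1n\,G^T\diag\Big(\sum_m\frac{p_{k1m}(1-p_{k1m})}{\pi_{1m}(1-\pi_{1m})}\Big)_{k\le K}G .
\]
By \eqref{Eq:BetaTail}, replacing $\pi_{1m}$ by $\theta_m$ changes $\Gamma$ by $O_\Pro(MF^{3/2})$. The resulting sum has mean $2MF(\Id+o(1))$, and its entries have variance $O(MF^2)$. Each ratio in $\Omega$ equals $1+O(\|\eta_m\|)$. Hence
\[
\Gamma=2MF\big(\Id+o_\Pro(1)\big),\qquad\Omega=\frac Mn\big(\Id+o_\Pro(1)\big).
\]
Every subsequence has a further subsequence along which these remainders vanish almost surely. Along it, $\lambda\asymp\bar\lambda\asymp MF$, conditions $(B1)$--$(B3)$ hold, and $r\asymp\sigma\sim\sigma_{\mathrm{BN}}$. We apply Theorem~\ref{Th:Main}(d) conditionally on $P$ and conclude by Fatou's lemma and Theorem~\ref{Th:Main}(a).
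\end{proof}

\begin{remark}[The cost of a finite panel]
By \eqref{Eq:SigmaBN}, estimating the frequencies multiplies the number of markers needed for a given power by $1+1/(2nF)$, asymptotically. For $F=0.025$ and $n=50$ this factor is $1.4$. For known frequencies, $K=2$, $M=5000$, $\alpha=0.05$ and $d_\infty-\eps=0.1$, the envelope equals $1.00$, $0.94$ and $0.72$ at $F=0.1$, $0.05$ and $0.025$. \citet{DHLP} report the powers $1.00$, $0.94$ and $0.78$ for their test in this scenario, each from 100 simulation runs.
\end{remark}

\subsection{The constrained bootstrap with estimated allele frequencies}

For $K=2$ and bi-allelic markers, identify $q$ with its first entry. The test of \citet{DHLP} computes the maximum likelihood estimator $\hat q$ over $[\varepsilon_q,1-\varepsilon_q]$, where $0<\varepsilon_q<1-\eps$, and puts $\hat d_\infty=\max\{\hat q,1-\hat q\}$. If $\hat d_\infty>\eps$, it simulates genotypes from whichever of $\eps$ and $1-\eps$ has the larger likelihood, and otherwise from $\hat q$. It rejects if $\hat d_\infty$ exceeds the $(1-\alpha)$-quantile of the bootstrap version of $\hat d_\infty$.

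With a finite panel, these authors replace $p_{k1m}$ throughout by
\[
\hat p_{km}=\frac{Y_{km}+1/2}{2n+1},
\]
where $Y_{km}$ counts allele 1 among the $n$ reference individuals of population $k$. This was conservative in their simulations. It is not conservative in general, even for growing panels of equal size.

\begin{proposition}\label{Prop:PlugIn}
Let $K=2$ and $\eps=3/4$. Let $q_0=(3/4,1/4)$, so that $H_0$ holds, and let $p_{11m}=1/10$ and $p_{21m}=1/2$ for all $m$. If $n\to\infty$ and $n=o(\sqrt M)$, then the constrained bootstrap test with the frequencies $\hat p_{km}$ rejects with probability tending to one.
\end{proposition}

\begin{proof}
Put $\hat\delta_m=\hat p_{1m}-\hat p_{2m}$ and $\hat\pi_m(q)=q\hat p_{1m}+(1-q)\hat p_{2m}$. The normalized plug-in log-likelihood $\ell$ is concave, with
\[
\ell'(q)=\frac1M\sum_m\frac{\hat\delta_m\,(X_{1m}-2\hat\pi_m(q))}{\hat\pi_m(q)(1-\hat\pi_m(q))}.
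\]
Both $|\hat\delta_m|/\hat\pi_m(q)$ and $|\hat\delta_m|/(1-\hat\pi_m(q))$ are at most $1/\min\{q,1-q\}$. On $[0.7,0.8]$ the summands are therefore bounded by $10$, and $|\ell''|\le50$.

Fix a marker and write $z_k=\hat p_{km}-p_{k1m}$ and $\bar z=(3z_1+z_2)/4$. The individual carries allele 1 with probability $1/5$. Given the panel, the summand at $q=3/4$ thus has mean $2f$, where
\[
f=\frac{(2/5-z_1+z_2)\,\bar z}{(1/5+\bar z)(4/5-\bar z)}
=\frac52\bar z-\frac{75}8\bar z^2-\frac{25}4(z_1-z_2)\bar z+O(\|z\|^3).
\]
The remainder bound holds for all possible $z$, because $f$ is bounded. We have $\E\|z\|^3=O(n^{-3/2})$ and
\[
2n\,\E\bar z\to\frac3{10},\qquad2n\,\E\bar z^2\to\frac{53}{800},\qquad2n\,\E[(z_1-z_2)\bar z]\to\frac1{200}.
\]
It follows that $n\,\E\ell'(3/4)\to25/256$. The variance of $\ell'(3/4)$ is at most $100/M=o(n^{-2})$. With $x=1/(1000n)$ we obtain
\[
n\,\ell'(3/4+x)\ge\frac{25}{256}-\frac1{20}+o_\Pro(1).
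\]
So, with probability tending to one, $\hat q>3/4+x$ and the bootstrap data are generated with $q=3/4$.

With probability tending to one we also have $M^{-1}\sum_m\hat\delta_m^2\ge1/8$, since this average converges to $4/25$. As $\hat\pi_m(1-\hat\pi_m)\le1/4$, the bootstrap version of $\ell'$ then has conditional mean at most $-x$ at $3/4+x$ and at least $x$ at $3/4-x$. By concavity and Chebyshev's inequality, the bootstrap estimator lies outside $[3/4-x,3/4+x]$ with conditional probability at most $200/(Mx^2)\to0$. Hence, with probability tending to one, the critical value is at most $3/4+x$ and so smaller than $\hat d_\infty$.
\end{proof}

\section{Discussion}\label{Sec:Discussion}

Predominant ancestry can be tested at a guaranteed level without knowing the allele frequencies. The guarantee covers small marker sets, alleles that are absent from some populations, and individuals without any contribution from some populations. Under the conditions of \citet{DHLP}, a panel of bounded size costs at most a constant factor in the separation, and a growing panel costs nothing to first order. For weakly differentiated populations the cost is unavoidable. Its order is given by \eqref{Eq:Rate}, and its exact size in the Balding--Nichols model by \eqref{Eq:SigmaBN}.

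Some questions remain. The test is randomized, and its last step is a search over the null vectors in a confidence region. We have not studied its running time or examined its power in simulations. The upper and lower bounds on the separation differ by a factor that depends on $K$. The constant in the local power is shown to be optimal at interior vectors only, and the sign constraints may allow additional power on the boundary.

Finally, the reference individuals are assumed to be unrelated and to come from the populations that define $q_0$, and the markers are assumed to be independent. Independence justifies resampling each marker separately. The linkage model of \citet{falush2003} would therefore require a different resampling scheme.

\begin{thebibliography}{99}

\bibitem[Alexander et~al.(2009)]{alexander2009}
Alexander, D.~H., Novembre, J. and Lange, K. (2009). Fast model-based estimation of ancestry in unrelated individuals. \emph{Genome Research} 19, 1655--1664.

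\bibitem[Angrist and Krueger(1995)]{angrist1995}
Angrist, J.~D. and Krueger, A.~B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{Journal of Business \& Economic Statistics} 13, 225--235.

\bibitem[Balding and Nichols(1995)]{balding1995}
Balding, D.~J. and Nichols, R.~A. (1995). A method for quantifying differentiation between populations at multi-allelic loci and its implications for investigating identity and paternity. \emph{Genetica} 96, 3--12.

\bibitem[Bekker(1994)]{bekker1994}
Bekker, P.~A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.

\bibitem[Berger and Boos(1994)]{berger1994}
Berger, R.~L. and Boos, D.~D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

\bibitem[Bing et~al.(2022)]{bing2022}
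Bing, X., Bunea, F. and Niles-Weed, J. (2022). Estimation and inference for the Wasserstein distance between mixing measures in topic models. arXiv:2206.12768.

\bibitem[Chamberlain and Imbens(2004)]{chamberlain2004}
Chamberlain, G. and Imbens, G. (2004). Random effects estimators with many instrumental variables. \emph{Econometrica} 72, 295--306.

\bibitem[Chaudhuri and Zivot(2011)]{chaudhuri2011}
Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \emph{Journal of Econometrics} 164, 239--251.

\bibitem[Dette et~al.(2026)]{DHLP}
Dette, H., Heinzel, C.~S., Lange, Z.~K. and Pfaffelhuber, P. (2026). Testing for single-population ancestry in the Admixture Model. arXiv:2606.01990.

\bibitem[Dette et~al.(2018)]{dette2018}
Dette, H., M\"ollenhoff, K., Volgushev, S. and Bretz, F. (2018). Equivalence of regression curves. \emph{Journal of the American Statistical Association} 113, 711--729.

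\bibitem[Dufour and Jasiak(2001)]{dufour2001}
Dufour, J.-M. and Jasiak, J. (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. \emph{International Economic Review} 42, 815--843.

\bibitem[Falush et~al.(2003)]{falush2003}
Falush, D., Stephens, M. and Pritchard, J.~K. (2003). Inference of population structure using multilocus genotype data: linked loci and correlated allele frequencies. \emph{Genetics} 164, 1567--1587.

\bibitem[Heinzel(2025)]{heinzel2025}
Heinzel, C.~S. (2025). Consistency and central limit results for the maximum likelihood estimator in the Admixture Model. arXiv:2507.19564.

\bibitem[Hsu et~al.(2012)]{hsu2012}
Hsu, D., Kakade, S.~M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability} 17, no.~52.

\bibitem[Marchal and Arbel(2017)]{marchal2017}
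Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electronic Communications in Probability} 22, no.~54.

\bibitem[Mikusheva and Sun(2022)]{mikusheva2022}
Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.

\bibitem[Paetkau et~al.(2004)]{paetkau2004}
Paetkau, D., Slade, R., Burden, M. and Estoup, A. (2004). Genetic assignment methods for the direct, real-time estimation of migration rate: a simulation-based exploration of accuracy and power. \emph{Molecular Ecology} 13, 55--65.

\bibitem[Patterson et~al.(2012)]{patterson2012}
Patterson, N., Moorjani, P., Luo, Y., Mallick, S., Rohland, N., Zhan, Y., Genschoreck, T., Webster, T. and Reich, D. (2012). Ancient admixture in human history. \emph{Genetics} 192, 1065--1093.

\bibitem[Pfaffelhuber and Rohde(2022)]{pfaffelhuber2022}
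Pfaffelhuber, P. and Rohde, A. (2022). A central limit theorem concerning uncertainty in estimates of individual admixture. \emph{Theoretical Population Biology} 148, 28--39.

\bibitem[Pritchard et~al.(2000)]{pritchard2000}
Pritchard, J.~K., Stephens, M. and Donnelly, P. (2000). Inference of population structure using multilocus genotype data. \emph{Genetics} 155, 945--959.

\bibitem[Tvedebrink et~al.(2018)]{tvedebrink2018}
Tvedebrink, T., Eriksen, P.~S., Mogensen, H.~S. and Morling, N. (2018). Weight of the evidence of genetic investigations of ancestry informative markers. \emph{Theoretical Population Biology} 120, 1--10.

\end{thebibliography}

\end{document}
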